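# THE THRESHOLD FOR UNI-MODE UNIQUENESS OF CANDECOMP/PARAFAC WITH MANY DISTINCT LOADINGS, AND PARTIAL UNIQUENESS BEYOND IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a complex three-way CANDECOMP/PARAFAC (CP) model whose first loading matrix $\mathbf A$ has $I$ rows and $N$ classes of collinear columns, of arbitrary sizes. Suppose that the other two loading matrices have full column rank once any $p$ classes, respectively any $q$ classes, are deleted. Conditions of Kruskal's type need $p+q\le I-2$. We find the exact threshold when the distinct columns of $\mathbf A$ are generic points of an irreducible variety spanning $\mathbb P^{I-1}$ and $N\ge 64(p+q+1)^5$. The matrix $\mathbf A$ is then unique for every such choice of the other two matrices if and only if $\max(p,q)\le I-2$ and the variety is not a curve of degree at most $p+q$. Sufficiency comes from a deterministic condition on Khatri–Rao powers of $\mathbf A$. We also prove a partial uniqueness theorem for any $\mathbf A$ without zero columns. Let the nullities of the other two matrices add up to $\nu$. A second decomposition with no more terms loses at most $2(d+1)\nu$ out of any set of columns of $\mathbf A$ with linearly independent $d$th tensor powers, and all but $(\nu+1)^4$ of the distinct lost columns lie on a curve of degree at most $\nu$.

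**Key words.** CANDECOMP/PARAFAC, uni-mode uniqueness, partial uniqueness, collinear loadings, Khatri–Rao power, Plünnecke inequality, algebraic curve

**AMS subject classifications.** 15A69, 14N07, 62H25

## 1. Introduction

The decomposition of an array into rank-one terms goes back to Hitchcock [20]. It entered data analysis through Carroll and Chang [7] and Harshman [19], and is now called CANDECOMP/PARAFAC (CP). For an $I\times J\times K$ array it reads

$$
\mathcal X=[\mathbf A,\mathbf B,\mathbf C]=\sum_{r=1}^R \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r , \tag{1.1}
$$

where $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of the loading matrices. We work over $\mathbb C$ and assume throughout that $\mathbf A$ has no zero column. Our uniqueness statements apply in particular to real arrays.

Loadings can be interpreted only if the data determine them. The k-rank $k_{\mathbf A}$ is the largest $k$ such that any $k$ columns of $\mathbf A$ are linearly independent. Kruskal [24] showed that (1.1) is unique up to permutation and scaling when

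$$
k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge 2R+2 . \tag{1.2}
$$

Collinear columns in $\mathbf A$ violate (1.2). They are common in applications, and part of the model often remains identifiable [5, 30]. Guo, Miron, Brie, and Stegeman [17] asked when $\mathbf A$ alone is unique, a property they named uni-mode uniqueness, and what then survives in the other modes. They proved that $\mathbf A$ is unique if

$$
\begin{cases}
\operatorname{rank}\mathbf A+\min(k_{\mathbf B},k_{\mathbf C})\ge R+2,\\
\operatorname{rank}\mathbf A+\max(\operatorname{rank}\mathbf B+k_{\mathbf C},\ k_{\mathbf B}+\operatorname{rank}\mathbf C)\ge 2R+2 .
\end{cases} \tag{1.3}
$$

Conditions of this kind are useful because they ask so little about $\mathbf B$ and $\mathbf C$, which are often nuisance parameters. Derksen [11] showed that the constant in (1.2) cannot be lowered. His example uses a special $\mathbf A$, however, so it leaves two questions open. For a given $\mathbf A$, how small may the k-ranks of $\mathbf B$ and $\mathbf C$ be before uniqueness can fail? When it does fail, how much of $\mathbf A$ can be lost?

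We answer the first question exactly when $\mathbf A$ has sufficiently many distinct columns, drawn generically from an irreducible algebraic family and repeated any number of times. The answer involves the rank of $\mathbf A$ and the degree of a curve through its columns. For the second question we give bounds that hold for every $\mathbf A$ and use only the ranks of $\mathbf B$ and $\mathbf C$. Both results come from one observation. Two decompositions of the same array define a subspace that grows very little when it is multiplied by the rows of their first loading matrices, and such subspaces can be studied by methods of additive combinatorics.

Section 2 states the uni-mode uniqueness results and section 3 the partial uniqueness results. Section 4 gives examples, section 5 discusses earlier work, and section 6 concludes. The proofs are in the appendices.

## 2. Uni-mode uniqueness beyond Kruskal's bound

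Group the columns of $\mathbf A$ into $N$ classes of mutually collinear columns. Let $\mathbf A^\circ=[\mathbf a^\circ_1\cdots\mathbf a^\circ_N]$ contain one column from each class. After rescaling,

$$
\mathcal X=\sum_{i=1}^N \mathbf a_i^\circ\circ(\mathbf B_i\mathbf C_i^T),
$$

where $\mathbf B_i$ and $\mathbf C_i$ hold the columns of class $i$. We call the summands the *block terms*. Following [10], $k'_{\mathbf B}$ is the largest $k$ such that the columns of any $k$ of the blocks $\mathbf B_i$ are together linearly independent. Without collinear columns, $N=R$ and $k'_{\mathbf B}=k_{\mathbf B}$. In this section we assume

$$
k'_{\mathbf B}\ge N-p,\qquad k'_{\mathbf C}\ge N-q,\qquad 0\le p,q<N,\qquad t:=p+q\ge1 . \tag{2.1}
$$

We say that $\mathbf A$ is *unique* if every CP decomposition of $\mathcal X$ with at most $R$ terms has the same first loading matrix up to permutation and scaling. The *block terms are unique* if every such decomposition has the same block terms.

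Under (2.1), the rank of $\mathbf B_i\mathbf C_i^T$ equals the size of class $i$. Uniqueness of the block terms therefore implies that $\mathbf A$ is unique. It also implies that the only freedom in the other modes is the unavoidable one, $(\mathbf B_i,\mathbf C_i)\mapsto(\mathbf B_i\mathbf M_i,\mathbf C_i\mathbf M_i^{-T})$.

We regard columns of $\mathbf A$ as points of $\mathbb P^{I-1}$. A set of columns is *$d$-independent* if their tensor powers $\mathbf a^{\otimes d}$ are linearly independent, that is, if their $d$-fold Khatri–Rao power has full column rank. A *curve* is a projective algebraic curve, possibly reducible or empty. Its degree is the sum of the degrees of its components.

### 2.1. The uniqueness conditions

The first condition is deterministic. It concerns only a submatrix of $\mathbf A$, so the other columns may be dependent in any way.

**THEOREM 2.1.** *Assume (2.1). Let $d,h\ge1$ be integers and let $0<\eta<1$. Suppose that $\mathbf A^\circ$ has a submatrix $\mathbf A_0$ with $n\ge16dt/\eta^2$ columns, which can be divided into $d$-independent groups of $h$ columns each. If*

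$$
\max(p,q)\le(1-\eta)(k_{\mathbf A_0}-1)\qquad\text{and}\qquad p+q\le(1-\eta)\frac{h}{d+1}, \tag{2.2}
$$

*then the block terms are unique. In particular, $\mathbf A$ is unique.*

*Proof.* The proof is given in Appendix A. ∎

In (2.2) the k-rank has to exceed only the larger of the two deficiencies. Their sum is compared with the rank of a Khatri–Rao power, which can be far larger than $I$. The class sizes play no role. The next theorem gives a geometric form of this result.

**THEOREM 2.2.** *Assume (2.1) and $k_{\mathbf A^\circ}\ge\max(p,q)+2$. Then the block terms are unique, unless some curve of degree at most $p+q$ contains all but at most $64t(t+1)^4$ of the columns of $\mathbf A^\circ$.*

*Proof.* The proof is given in Appendix B. ∎

Both the k-rank bound and the degree in Theorem 2.2 are sharp. This leads to a necessary and sufficient condition.

**THEOREM 2.3.** *Let $I\ge2$, and let $\mathcal V\subseteq\mathbb P^{I-1}$ be an irreducible variety that lies in no hyperplane. Let $p,q\ge0$, $t=p+q\ge1$, and $N\ge64(t+1)^5$. Let the columns of $\mathbf A^\circ$ be $N$ generic points of $\mathcal V$, and let the class sizes be arbitrary. The following are equivalent.*

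1. *$\mathbf A$ is unique for all $\mathbf B,\mathbf C$ that satisfy (2.1).*
2. *The block terms are unique for all $\mathbf B,\mathbf C$ that satisfy (2.1).*
3. *$\max(p,q)\le I-2$, and $\mathcal V$ is not a curve of degree at most $p+q$.*

*Proof.* The proof is given in Appendix C. ∎

Here $\mathbf B$ and $\mathbf C$ may have any numbers of rows. Unstructured loadings correspond to $\mathcal V=\mathbb P^{I-1}$.

### 2.2. Relation to the conditions of Kruskal and of Guo et al.

Take the setting of Theorem 2.3 without collinear columns, and let $\operatorname{rank}\mathbf B=k_{\mathbf B}=R-p$ and $\operatorname{rank}\mathbf C=k_{\mathbf C}=R-q$. The first line of (1.3) then says $\max(p,q)\le I-2$. The second line of (1.3), like (1.2), says $p+q\le I-2$. If $\dim\mathcal V\ge2$, Theorem 2.3 shows that the second line can be dropped and that the first line is the exact threshold.

An irreducible curve spanning $\mathbb P^{I-1}$ has degree at least $I-1$, with equality only for a rational normal curve, whose points are Vandermonde vectors up to a change of basis. For that curve the threshold is Kruskal's. Each further unit of degree allows one more unit of $p+q$, until $p=q=I-2$ is reached.

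Kruskal [24, Theorem 3a] also claimed uniqueness of $\mathbf A$ when $p+q=I-1$. Guo et al. refuted this by an example with $R=3$. In the setting of Theorem 2.3, the claim fails exactly when $p=0$, or $q=0$, or $\mathcal V$ is a rational normal curve.

## 3. A partial uniqueness theorem

We now drop (2.1) and assume nothing further about $\mathbf A$. The only parameter is the total nullity

$$
\nu=(R-\operatorname{rank}\mathbf B)+(R-\operatorname{rank}\mathbf C).
$$

Let $[\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]$ be a second decomposition of $\mathcal X$ with at most $R$ terms. For $z\in\mathbb P^{I-1}$, let $m_z$ and $\bar m_z$ be the numbers of columns of $\mathbf A$ and $\bar{\mathbf A}$ at $z$. If $m_z>\bar m_z$, we say that $m_z-\bar m_z$ columns are *lost* at $z$.

**THEOREM 3.1.** *Any two such decompositions have the following properties.*

*(a) Let $d\ge0$ and let $S$ be a $d$-independent set of columns of $\mathbf A^\circ$. At most $2(d+1)\nu$ columns are lost at the points of $S$. Moreover, there are subspaces $\mathcal U_B\subseteq\mathbb C^J$ and $\mathcal U_C\subseteq\mathbb C^K$ with*

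$$
\dim\mathcal U_B+\dim\mathcal U_C\le(2d+1)\nu
$$

*such that, for every $z\in S$, the two block terms at $z$ have the same image in $\mathbb C^I\otimes(\mathbb C^J/\mathcal U_B)\otimes(\mathbb C^K/\mathcal U_C)$.*

*(b) All but at most $(\nu+1)^4$ of the points at which columns are lost lie on a curve of degree at most $\nu$.*

*Proof.* The proof is given in Appendix D. ∎

The subspaces and the curve may depend on the second decomposition. The bounds do not depend on $I$, $J$, $K$, or $R$.

By Lemma C.2, arbitrarily many columns on an irreducible curve of degree $\nu$ can all be lost. Hence the degree in (b) cannot be lowered. A rational normal curve of degree $\nu$ contains $d$-independent sets of size $d\nu+1$, so the bound on lost columns in (a) is also of the right order for $d\ge1$. For unstructured loadings we obtain the following bounds.

**COROLLARY 3.2.** *Let $I\ge3$, let $\mathbf A$ be a generic $I\times R$ matrix, let $d\ge0$, and put $m=\binom{I-1+d}{d}$.*

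*(a) If $m>2(d+1)\nu$, then at most $2(d+1)\nu$ columns can be lost, for any $\mathbf B,\mathbf C$ of total nullity at most $\nu$.*

*(b) If $R\ge m$ and $\nu\ge\binom{I-1+d}{d+1}$, then $m$ columns can be lost, for some $\mathbf B,\mathbf C$ of total nullity at most $\nu$.*

For fixed $I$, large $\nu$, and sufficiently large $R$, the largest possible loss is therefore of order $\nu^{(I-1)/(I-2)}$.

## 4. Examples

**Example 1 (sparse sensor arrays).** Let $0=e_1<\dots<e_I$ be integers with greatest common divisor one, and let the distinct columns be $\mathbf a(x)=(x^{e_1},\dots,x^{e_I})^T$ for generic values of $x$. They lie on a curve of degree $e_I$. For $N$ as in Theorem 2.3, uniqueness is guaranteed exactly when

$$
\max(p,q)\le I-2\qquad\text{and}\qquad p+q\le e_I-1 .
$$

The sum of the deficiencies is thus limited by the aperture of the array. Sensors at $0,1,2,3$ tolerate $p+q\le2$, whereas sensors at $0,1,2,5$ tolerate $p=q=2$.

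The failure at $p+q=e_I$ can be checked by hand. Take distinct numbers $x_1,\dots,x_{2N}$ and put $w_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. Then $\sum_iw_if(x_i)=0$ for every polynomial $f$ of degree at most $2N-2$. With $\mathbf b(x)=(1,x,\dots,x^{N-p-1})^T$ and $\mathbf c(x)=(1,x,\dots,x^{N-q-1})^T$, this gives

$$
\sum_{i=1}^{2N}w_i\,\mathbf a(x_i)\circ\mathbf b(x_i)\circ\mathbf c(x_i)=0 .
$$

Moving $N$ terms to the right-hand side gives two decompositions with no common first-mode loading.

**Example 2 (collinear loadings).** Let $\mathbf A^\circ$ be generic with $I=10$, and repeat each column $L$ times. Let $\mathbf B$ and $\mathbf C$ be any matrices with $(N-8)L$ rows and $k'_{\mathbf B}=k'_{\mathbf C}=N-8$. The total nullity is $16L$, while (1.3) needs it to be at most $8$.

Any $55$ columns of $\mathbf A^\circ$ are $2$-independent. Theorem 2.1 with $d=2$, $h=54$, and $\eta=1/9$ therefore shows that the block terms are unique for every $L$, as soon as $N\ge41472$. If $k'_{\mathbf B}$ is lowered to $N-9$, then $\mathbf A$ fails to be unique for some $\mathbf B$ and $\mathbf C$, by the construction in Appendix C.

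**Example 3 (beyond the threshold).** Let $\mathbf A$ be generic with $I=100$. Conditions (1.2) and (1.3) say nothing once $\nu>98$. Corollary 3.2 with $d=2$ shows that at most $6\nu$ columns can be lost whenever $\nu\le841$, however large $R$ is.

## 5. Comparison with earlier results

### 5.1. Uniqueness results for CP and block terms

Lovitz and Petrov [25] generalized (1.2) by using the ranks of all subsets of columns. On the full set their condition requires $\nu\le\operatorname{rank}\mathbf A-2$. They also obtain weaker, partial conclusions from related rank inequalities. De Lathauwer [10, Lemma 4.2] proved, for equal class sizes, that the first mode of a block term decomposition is unique when $p+q\le k_{\mathbf A^\circ}-2$. For large $N$, and away from curves of low degree, Theorem 2.2 extends the last range to $p,q\le k_{\mathbf A^\circ}-2$. It allows unequal class sizes and compares (1.1) with all CP decompositions having at most $R$ terms. Recent work on algorithms [29] and border rank [4] stays within, or one unit beyond, the Kruskal and Lovitz–Petrov ranges.

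Other criteria go beyond Kruskal's bound by using more information about $\mathbf B$ and $\mathbf C$. Those of Domanov and De Lathauwer [12, 13, 14] and Gubkin [16] impose joint conditions on at least two loading matrices. Those of Koiran [22] and of Kothari, Moitra, and Wein [23] impose rank conditions on auxiliary matrices built from all three modes. When all three matrices are generic, uniqueness is known at much larger ranks; see, for example, [8]. Our results address a different question, since they hold for every $\mathbf B$ and $\mathbf C$ with given k-ranks or ranks.

The partial uniqueness theorem of [17] assumes that $\mathbf A$ is unique and then splits the model into smaller ones. Theorem 3.1 applies when $\mathbf A$ is not unique.

### 5.2. Sources of the method

Subspaces with small products have been studied in coding theory and in function fields. Mirandola and Zémor [26] showed that, for MDS codes, the extremal case leads to Reed–Solomon codes. Couvreur and Zémor [9] proved an analogue of Freiman's theorem in which algebraic curves appear; see also [31]. Hilbert functions of point sets are an established tool for symmetric tensors [1], where a single point set determines all the modes.

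Lemma A.1 is a linear form of Plünnecke's inequality. Its proof adapts the minimization arguments of Hamidoune [18] and Petridis [27]; versions for algebras appear in [2]. The use of Plünnecke's inequality to pass from growth to isoperimetry is due to Ruzsa; see [28]. The case $d=0$ of Lemma C.1 is the obstruction identified by Jiang and Sidiropoulos [21]. Lemma C.2 extends Derksen's example [11] by the residue duality of Goppa codes [15].

## 6. Conclusions

When the first mode has many distinct loadings, generic in an irreducible family, there are exactly two reasons why the $k'$-ranks of the other modes can fail to guarantee its uniqueness. Either one of the two deficiencies reaches $I-1$, or the family is a curve whose degree is at most their sum. Collinear columns do not change this threshold. For an arbitrary first mode, the lost loadings lie on a curve of degree at most $\nu$, apart from a number of points bounded in terms of $\nu$.

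Some lower bound on $N$ is needed. Any $N$ points lie on an irreducible curve of degree at most $N-1$, so Lemma C.2 gives nonuniqueness when $N\le t+1$. Our lower bounds on $N$ are large, and we do not claim that they are optimal. Whether Theorem 2.3 holds for $N$ linear in $t$ remains open.

## Appendix A. Proof of Theorem 2.1

We first fix notation, which is also used in the later appendices, and prove three lemmas.

Let $[\mathbf A,\mathbf B,\mathbf C]=[\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]$, where the second decomposition has $\bar R\le R$ terms. Discard its terms with a zero first-mode vector. After a change of basis and a rescaling, every column of $\mathbf A$ and $\bar{\mathbf A}$ has the form $(1,z)$ with $z\in\mathbb C^{I-1}$. Write $\mathbf B_z,\mathbf C_z,\bar{\mathbf B}_z,\bar{\mathbf C}_z$ for the blocks of columns that belong to $z$. Let $\mathcal P_j$ be the space of polynomials in $z$ of degree at most $j$, and put $\mathcal P=\mathcal P_1$. A set is $d$-independent exactly when $\mathcal P_d$ interpolates arbitrary values on it.

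Give $\mathcal H=\mathbb C^R\oplus\mathbb C^{\bar R}$ the nondegenerate bilinear form

$$
\langle(v,\bar v),(w,\bar w)\rangle=v^Tw-\bar v^T\bar w ,
$$

and let $E=\mathbb C^R\oplus0$. Grouping coordinates by their points gives $\mathcal H=\bigoplus_z\mathcal H_z$, with $\dim\mathcal H_z=m_z+\bar m_z$. Put $\mathcal H_S=\bigoplus_{z\in S}\mathcal H_z$. A polynomial $f$ acts on $\mathcal H_z$ as the scalar $f(z)$, and this action is self-adjoint. Let $\mathcal B_0$ and $\mathcal C_0$ be the row spaces of $[\mathbf B\ \bar{\mathbf B}]$ and $[\mathbf C\ \bar{\mathbf C}]$. Equality of the two arrays says that

$$
\mathcal P\mathcal B_0\perp\mathcal C_0 , \tag{A.1}
$$

where a product of spaces means the span of the products.

For a subspace $Y$, let $Y_z$ be its projection to $\mathcal H_z$. Put

$$
\hat Y=\bigoplus_zY_z,\qquad \partial Y=\dim\mathcal PY-\dim Y\ge0 .
$$

Call $Y$ *invariant* if $\partial Y=0$. Since polynomials separate points, this is equivalent to $Y=\hat Y$. The orthogonal complement of an invariant subspace is invariant. From $\mathcal P(Y+U)=\mathcal PY+\mathcal PU$ and $\mathcal P(Y\cap U)\subseteq\mathcal PY\cap\mathcal PU$ we get

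$$
\partial(Y+U)+\partial(Y\cap U)\le\partial Y+\partial U . \tag{A.2}
$$

From $\mathcal P\big((\mathcal PY)^\perp\big)\subseteq Y^\perp$ we get

$$
\partial\big((\mathcal PY)^\perp\big)\le\partial Y . \tag{A.3}
$$

For $\varepsilon>0$ put $G_j=\sum_{i=0}^{j-1}(1+\varepsilon)^i$. If $(1+\varepsilon)^j=\theta$ with $j\ge1$, then

$$
1+\frac1\varepsilon=\frac1{1-\theta^{-1/j}}\le\frac{j\theta}{\theta-1},\qquad G_{j+1}\le(j+1)\frac{1+\theta}2 . \tag{A.4}
$$

Both inequalities follow from the convexity of exponential functions.

**LEMMA A.1.** *Let $\mathcal B\subseteq\mathcal H$, and let $Y$ minimize $\partial Y-\varepsilon\dim Y$ among the subspaces of $\mathcal B$.*

*(a) If $Y\subseteq U\subseteq\mathcal B$, then $\partial Y+\varepsilon\dim(U/Y)\le\partial U$.*

*(b) If $\Omega$ is invariant and $Y'=Y+\Omega$, then $\dim\mathcal P_jY'-\dim Y'\le G_j\,\partial Y'$ for all $j$.*

*Proof.* Part (a) restates minimality. For (b), let $f$ be a polynomial that acts invertibly on $\mathcal H$. Multiplication by $f$ preserves $\partial$. For any subspace $U$, (A.2) and minimality give

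$$
\partial(U+fY)\le\partial U+\partial Y-\partial(f^{-1}U\cap Y)\le\partial U+\varepsilon\dim\big((U+fY)/U\big).
$$

The polynomials in $\mathcal P_j$ that act invertibly span $\mathcal P_j$. Hence $\mathcal P_jY'$ is obtained from $Y'$ by adding finitely many spaces $fY$. With $g_j=\dim\mathcal P_jY'-\dim Y'$, it follows that

$$
g_{j+1}-g_j=\partial(\mathcal P_jY')\le\partial Y'+\varepsilon g_j .
$$

Since $g_0=0$, induction gives $g_j\le G_j\,\partial Y'$. ∎

**LEMMA A.2.** *Let $\mathcal F=\bigoplus_z\mathcal F_z$ be $\mathcal H$ or its quotient by an invariant subspace, and let $V\subseteq\mathcal F$.*

*(a) Suppose that $S$ is $j$-independent, and that some $f\in\mathcal P_j$ vanishes on $S$ but at no other point $z$ with $\mathcal F_z\ne0$. Then*

$$
\sum_{z\in S}\dim V_z-\dim(V\cap\mathcal F_S)\le\dim\mathcal P_jV-\dim V .
$$

*The hypothesis holds with $j=d+1$ whenever $S$ is $d$-independent.*

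*(b) There are integers $u_z\ge0$ with sum $\dim V$ such that $\dim(V\cap\mathcal F_S)\le\sum_{z\in S}u_z$ for every $S$.*

*Proof.* (a) The projection of $\mathcal P_jV$ to $\mathcal F_S$ has image $\bigoplus_{z\in S}V_z$. Its kernel contains $fV$, which has dimension $\dim V-\dim(V\cap\mathcal F_S)$. This proves the inequality.

Now let $S$ be $d$-independent, with Lagrange polynomials $g_z\in\mathcal P_d$, and let $w\notin S$. If $g_z(w)=0$ for all $z\in S$, take $f_w=1-\sum_zg_z$. If $g_z(w)\ne0$ for some $z$, take $f_w=\ell g_z$, where $\ell\in\mathcal P$ vanishes at $z$ but not at $w$. In both cases $f_w\in\mathcal P_{d+1}$ vanishes on $S$ but not at $w$. A generic combination of finitely many $f_w$ is the required $f$.

(b) Choose a basis of each $\mathcal F_z$. Among the resulting coordinates, choose $\dim V$ that determine the elements of $V$. Let $u_z$ be the number chosen at $z$. ∎

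Let $Z_0$ be the set of the $n$ points of $\mathbf A_0$, and write $\operatorname{av}$ for the average over $z\in Z_0$.

**LEMMA A.3.** *Let $\Omega$ be invariant, let $U\supseteq\Omega$, and let $k$ be a real number with $0\le k\le k_{\mathbf A_0}-1$. Then*

$$
\partial U\ge k\Big(\operatorname{av}\dim(U_z/\Omega_z)-\frac{\dim(U/\Omega)}n\Big).
$$

*Proof.* Since $\partial U\ge0$, it suffices to treat $k=k_{\mathbf A_0}-1$. Let $V$ be the image of $U$ in $\mathcal F=\bigoplus_{z\in Z_0}\mathcal H_z/\Omega_z$. Then $\dim V\le\dim(U/\Omega)$ and $V_z=U_z/\Omega_z$. Also $\partial V\le\partial U$, by (A.2).

Any $k+1$ columns of $\mathbf A_0$ are independent. Hence Lemma A.2(a) applies with $j=1$ to every $k$-subset $S$ of $Z_0$. Together with part (b), it gives $\partial V\ge\sum_{z\in S}(\dim V_z-u_z)$. Now average over $S$. ∎

*Proof of Theorem 2.1.* Replace each product $\bar{\mathbf B}_z\bar{\mathbf C}_z^T$ by a full-rank factorization. This changes no block term and does not increase $\bar R$. So we may assume that all $\bar{\mathbf B}_z$ and $\bar{\mathbf C}_z$ have full column rank.

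Put $\mathcal C=(\mathcal P\mathcal B_0)^\perp$ and $\mathcal B=(\mathcal P\mathcal C)^\perp$. By (A.1) and self-adjointness, $\mathcal C\supseteq\mathcal C_0$, $\mathcal B\supseteq\mathcal B_0$, and $\mathcal C=(\mathcal P\mathcal B)^\perp$. Consequently

$$
\partial\mathcal B=\partial\mathcal C=\dim\mathcal H-\dim\mathcal B-\dim\mathcal C .
$$

We shall show that this number is zero.

*Step 1: the hypothesis on $\mathbf B$ and $\mathbf C$.* Since $\bar{\mathbf B}_z$ has full column rank, $\dim(\mathcal B_z\cap E)=\dim\mathcal B_z-\bar m_z$. The same holds for $\mathcal C_z$. Define the nonnegative numbers

$$
\beta=\operatorname{av}(\dim\mathcal B_z-\bar m_z),\qquad\gamma=\operatorname{av}(\dim\mathcal C_z-\bar m_z),\qquad\sigma=q\beta+p\gamma .
$$

The space $\mathcal C^\perp\cap E=\mathcal P\mathcal B\cap E$ lies in $\ker\mathbf C$, and its projection to $\mathcal H_z$ lies in $\mathcal B_z\cap E$. By (2.1), a vector in $\ker\mathbf C$ that vanishes on $q$ classes is zero. Hence $\dim(\mathcal C^\perp\cap E)\le\sum_{z\in S}\dim(\mathcal B_z\cap E)$ for every $q$-subset $S$ of $Z_0$. Averaging, and arguing symmetrically for $\mathcal B$, we obtain

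$$
\dim(\mathcal C^\perp\cap E)\le q\beta,\qquad\dim(\mathcal B^\perp\cap E)\le p\gamma . \tag{A.5}
$$

Thus $\dim\mathcal C\ge R-q\beta$ and $\dim\mathcal B\ge R-p\gamma$. Since $\dim\mathcal H\le2R$,

$$
\partial\mathcal B=\partial\mathcal C\le\sigma . \tag{A.6}
$$

*Step 2: reducing the growth.* Put $\mu=1-\eta/2$ and $k=\max(p,q)/\mu$. By (2.2), $k\le k_{\mathbf A_0}-1$. Define $\varepsilon$ by $(1+\varepsilon)^d=1+\eta$, and put $\Delta=\sigma(1+1/\varepsilon)/n$.

Let $Y\subseteq\mathcal B$ and $W\subseteq\mathcal C$ be minimizers as in Lemma A.1. By part (a) of that lemma and (A.6), their codimensions in $\mathcal B$ and $\mathcal C$ are at most $\sigma/\varepsilon$. Put

$$
\rho_1=\operatorname{av}\dim(\mathcal B_z/Y_z),\qquad\rho_2=\operatorname{av}\dim(\mathcal C_z/W_z).
$$

Apply in turn Lemma A.1(a), inequality (A.2), and Lemma A.3 with $\Omega=\hat Y$. This gives

$$
\partial Y\le\partial(\mathcal B\cap\hat Y)\le\sigma-\partial(\mathcal B+\hat Y)\le\sigma-k(\rho_1-\Delta). \tag{A.7}
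$$

Next let $Y'=Y+\hat W^\perp$, $Y''=Y\cap\hat W^\perp$, and $U=(\mathcal PY'')^\perp$. Then

$$
\mathcal C+\hat W\subseteq U\subseteq Y^\perp+\hat W .
$$

Since $W\subseteq Y^\perp\cap\hat W$,

$$
\dim(U/\hat W)\le\dim Y^\perp-\dim W\le\sigma+2\sigma/\varepsilon\le2n\Delta .
$$

By (A.3) and Lemma A.3 with $\Omega=\hat W$, we get $\partial Y''\ge\partial U\ge k(\rho_2-2\Delta)$. With (A.2) and (A.7) this yields

$$
0\le\partial Y'\le\partial Y-\partial Y''\le\kappa:=\sigma-k(\rho_1+\rho_2-3\Delta). \tag{A.8}
$$

*Step 3: the Khatri–Rao powers.* Let $S$ be one of the $n/h$ groups of $Z_0$. Lemmas A.2(a) and A.1(b) give

$$
\sum_{z\in S}\dim Y'_z-\dim(Y'\cap\mathcal H_S)\le G_{d+1}\kappa .
$$

We have $Y_z\subseteq Y'_z$. Projecting to $\mathbb C^{\bar R}$ shows that

$$
\dim(Y'\cap\mathcal H_S)\le\sum_{z\in S}\bar m_z+\dim(Y'\cap E\cap\mathcal H_S).
$$

The groups are disjoint, so the last terms add up to at most $\dim(Y'\cap E)$. Since $Y'\subseteq W^\perp$, (A.5) bounds this dimension by $q\beta+\dim(\mathcal C/W)\le n\Delta$. Summing over the groups and dividing by $n$, we find

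$$
\beta-\rho_1=\operatorname{av}(\dim Y_z-\bar m_z)\le\frac{G_{d+1}}h\kappa+\Delta .
$$

The definition of $\kappa$ is symmetric in the two modes. The same argument with $\mathcal B$ and $\mathcal C$ exchanged therefore gives the same bound for $\gamma-\rho_2$.

*Step 4: conclusion.* By (A.4) and (2.2), $tG_{d+1}/h\le(1-\eta)(1+\eta/2)\le\mu$. Using Step 3, then (A.8) and $\mu k=\max(p,q)$, we obtain

$$
\sigma=q\beta+p\gamma\le\max(p,q)(\rho_1+\rho_2)+\mu\kappa+t\Delta=\mu\sigma+\big(3\max(p,q)+t\big)\Delta .
$$

Hence $\eta\sigma/2\le4t\sigma(1+1/\varepsilon)/n$. By (A.4), $1+1/\varepsilon<2d/\eta$. If $\sigma>0$, this gives $n<16dt/\eta^2$, contrary to the hypothesis.

So $\sigma=0$, and $\mathcal B$ is invariant by (A.6). Then $\mathcal B_z\subseteq\mathcal B$ is orthogonal to $\mathcal C$ for every $z$. Applied to the rows of the loading matrices, this says that $\mathbf B_z\mathbf C_z^T=\bar{\mathbf B}_z\bar{\mathbf C}_z^T$ for every $z$. ∎

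## Appendix B. Proof of Theorem 2.2

For a projective algebraic set $Z$, let $\phi_Z$ be its Hilbert function, and put $\phi'_Z(j)=\phi_Z(j)-\phi_Z(j-1)$. If $Z$ is finite, $\phi_Z(j)$ is the largest size of a $j$-independent subset. We use two published results.

* **Macaulay** (a special case of [6, Theorem 4.2.10], applied modulo a general linear form). If $\phi_Z'(j)\le j$, then $\phi'_Z$ is nonincreasing from $j$ on.
* **Bigatti, Geramita, and Migliore** [3, Theorem 3.6]. Let $Z$ be finite, with $\phi'_Z(j)=\phi'_Z(j+1)=s$ and $1\le s\le j$. Then the forms of degree at most $j$ that vanish on $Z$ generate the saturated ideal of a reduced scheme, which consists of a curve of degree $s$ and possibly some isolated points.

**LEMMA B.1.** *Let $t\ge1$, $d=t^2+t-1$, and $h=(d+1)(t+\frac12)$. If a finite set $Z$ has $\phi_Z(d)<h$, then all but at most $(t+1)^3$ of its points lie on a curve of degree at most $t$.*

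*Proof.* Suppose that $\phi'_Z(d)\ge t+1$. Macaulay's theorem then forces $\phi'_Z(j)\ge\min(j+1,t+1)$ for $0\le j\le d$. Summing gives

$$
\phi_Z(d)\ge(t+1)(d+1)-\tfrac12t(t+1)=h,
$$

a contradiction. So $\phi'_Z(d)\le t\le d$, and $\phi'_Z$ is nonincreasing from $d$ on. There is therefore $j\in[d,d+t]$ with $\phi'_Z(j)=\phi'_Z(j+1)=s\le t$. Moreover $\phi_Z(j)<h+t^2\le(t+1)^3$.

If $s=0$, then $|Z|=\phi_Z(j)$ and we are done. Otherwise let $V\supseteq Z$ be the reduced scheme given by the second result, and let $\Gamma$ be its curve. The Hilbert functions of $V$ and $Z$ agree up to degree $j$, so $\phi'_V(i)\le s$ for $i\ge j$. A general hyperplane meets $\Gamma$ in $s$ points, so $\phi'_\Gamma(i)\ge s$ for $i\ge j$. Thus $\phi_V-\phi_\Gamma$ is nonincreasing from $j$ on. Its eventual value is the number of isolated points of $V$, which is therefore at most $\phi_Z(j)$. ∎

*Proof of Theorem 2.2.* Take $d$ and $h$ from Lemma B.1, and let $\eta=1/(2t+1)$. The number $h$ is an integer, and $(1-\eta)h/(d+1)=t$. Also $\max(p,q)\le(1-\eta)(\max(p,q)+1)$.

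Remove disjoint $d$-independent groups of $h$ columns from $\mathbf A^\circ$ for as long as possible. If at least $16dt/\eta^2$ columns are removed, Theorem 2.1 applies and the block terms are unique.

Otherwise fewer than $16dt(2t+1)^2<64t^2(t+1)^3$ columns are removed, and Lemma B.1 applies to the rest. The number of columns off the resulting curve is at most

$$
64t^2(t+1)^3+(t+1)^3\le64t(t+1)^4 . \qquad∎
$$

## Appendix C. Proof of Theorem 2.3

Two lemmas construct the alternative decompositions. In both, $I\ge2$ and $\mathbf A$ has no collinear columns.

**LEMMA C.1.** *Let $d\ge0$, and let $S$ be a $d$-independent set of $m=\binom{I-1+d}d$ columns of $\mathbf A$. There is a matrix $\mathbf B$ of nullity at most $\binom{I-1+d}{d+1}$ with the following property. For every $\mathbf C$, the array $[\mathbf A,\mathbf B,\mathbf C]$ has a decomposition with at most $R$ terms that loses all of $S$. If $d=0$ and $k_{\mathbf A}=I$, then $k_{\mathbf B}\ge R-I+1$.*

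*Proof.* Write $\mathbf a_r=(1,z_r)$. Choose general points $w_1,\dots,w_m$, with Lagrange basis $g_1,\dots,g_m$ of $\mathcal P_d$. Let $\mathbf B$ have kernel

$$
\{(f(z_r))_r:\ f\in\mathcal P_{d+1},\ f(w_1)=\dots=f(w_m)=0\}.
$$

Its dimension is at most $\dim\mathcal P_{d+1}-m=\binom{I-1+d}{d+1}$. Put $\bar{\mathbf b}_i=\sum_rg_i(z_r)\mathbf b_r$. For $f\in\mathcal P_{d+1}$, the polynomial $f-\sum_if(w_i)g_i$ vanishes at every $w_i$. Hence

$$
\sum_rf(z_r)\mathbf b_r=\sum_if(w_i)\bar{\mathbf b}_i .
$$

Let $\mathbf c(z)$ be a vector polynomial of degree at most $d$ with $\mathbf c(z_r)=\mathbf c_r$ for $z_r\in S$. Apply the last identity to the entries of $(1,z)\circ\mathbf c(z)$. This gives

$$
[\mathbf A,\mathbf B,\mathbf C]=\sum_{z_r\notin S}\mathbf a_r\circ\mathbf b_r\circ(\mathbf c_r-\mathbf c(z_r))+\sum_{i=1}^m(1,w_i)\circ\bar{\mathbf b}_i\circ\mathbf c(w_i),
$$

which is the required decomposition.

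If $d=0$ and $k_{\mathbf A}=I$, a nonzero $f\in\mathcal P$ that vanishes at the general point $w_1$ vanishes at no more than $I-2$ of the $z_r$. Every nonzero vector in $\ker\mathbf B$ then has at least $R-I+2$ nonzero entries. ∎

**LEMMA C.2.** *Let $0\le p,q<R$, and let the columns of $\mathbf A$ lie on an irreducible curve of degree $\delta\le p+q$. There are $\mathbf B,\mathbf C$ with $k_{\mathbf B}\ge R-p$ and $k_{\mathbf C}\ge R-q$ such that $[\mathbf A,\mathbf B,\mathbf C]$ has a decomposition with at most $R$ terms that loses every column.*

*Proof.* Decreasing $p$ and $q$, we may assume that $\delta=p+q$. Let $\Gamma$ be the normalization of the curve, with genus $g$ and canonical bundle $\omega$. Let $\mathcal O(1)$ be the pulled-back hyperplane bundle. Lift the columns to points $x_1,\dots,x_R$ of $\Gamma$, choose further general points $x_{R+1},\dots,x_{2R}$, and put $D=\sum_{r=1}^{2R}x_r$.

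Let $L$ be a general line bundle of degree $R-p+g-1$. Then

$$
L'=\omega(D)\otimes\mathcal O(-1)\otimes L^{-1}
$$

is a general line bundle of degree $R-q+g-1$. Trivialize the three bundles at each $x_r$. Let $\mathbf a_r,\mathbf b_r,\mathbf c_r$ be the values at $x_r$ of the coordinate sections of $\mathcal O(1)$, of a basis of $H^0(L)$, and of a basis of $H^0(L')$.

If $S$ consists of $R-p$ of the points $x_1,\dots,x_R$, then $L(-S)$ is general of degree $g-1$. So $H^1(L(-S))=0$, and evaluation of $H^0(L)$ on $S$ is onto. Hence $k_{\mathbf B}\ge R-p$, and likewise $k_{\mathbf C}\ge R-q$.

A product of sections of $\mathcal O(1)$, $L$, and $L'$ is a differential with at most simple poles on $D$. Its residues add up to zero. Therefore $\sum_{r=1}^{2R}\lambda_r\,\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r=0$, with nonzero constants $\lambda_r$ determined by the trivializations. Absorb the $\lambda_r$ into the $\mathbf c_r$ and move the last $R$ terms to the other side. ∎

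*Proof of Theorem 2.3.* Since $\mathcal V$ is irreducible and spans $\mathbb P^{I-1}$, genericity gives $k_{\mathbf A^\circ}=\min(I,N)$. We saw in section 2 that statement 2 implies statement 1.

Suppose that statement 3 fails. If $\max(p,q)\ge I-1$, say $p\ge I-1$, apply Lemma C.1 to $\mathbf A^\circ$ with $d=0$ and the identity matrix in the third mode. If $\mathcal V$ is a curve of degree at most $t$, apply Lemma C.2 to $\mathbf A^\circ$. In both cases we obtain $\mathbf B^\circ,\mathbf C^\circ$ with k-ranks at least $N-p$ and $N-q$, and a decomposition of $[\mathbf A^\circ,\mathbf B^\circ,\mathbf C^\circ]$ that loses a column.

Order the columns of $\mathbf A$ with $\mathbf A^\circ$ first, and put

$$
\mathbf B=\operatorname{diag}(\mathbf B^\circ,\mathbf I_{R-N}),\qquad\mathbf C=\operatorname{diag}(\mathbf C^\circ,\mathbf I_{R-N}).
$$

These matrices satisfy (2.1). Replacing the first $N$ terms shows that $\mathbf A$ is not unique. So statement 1 implies statement 3.

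Finally assume statement 3. Then $I\ge3$ and $k_{\mathbf A^\circ}\ge\max(p,q)+2$. Fix a general linear projection to $\mathbb P^2$. The image of $\mathcal V$ is dense in $\mathbb P^2$ or in an irreducible curve of degree greater than $t$. No nonzero ternary form of degree $t$ vanishes on it. By genericity, no $\binom{t+2}2$ of the columns have their images on a plane curve of degree at most $t$.

Any curve of degree at most $t$ projects into such a plane curve, so it contains at most $t(t+3)/2$ columns of $\mathbf A^\circ$. Since $N-t(t+3)/2>64t(t+1)^4$, Theorem 2.2 gives statement 2. ∎

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* We use the notation of Appendix A. By (A.1),

$$
\partial\mathcal B_0\le\dim\mathcal H-\dim\mathcal C_0-\dim\mathcal B_0\le\nu .
$$

Given $\varepsilon>0$, let $Y\subseteq\mathcal B_0$ be a minimizer as in Lemma A.1, and let $c$ be its codimension in $\mathcal B_0$. Then $\partial Y+\varepsilon c\le\nu$. For every $d$-independent set $S$, Lemmas A.2(a) and A.1(b) give

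$$
\sum_{z\in S}\dim Y_z-\dim(Y\cap\mathcal H_S)\le G_{d+1}\,\partial Y . \tag{D.1}
$$

The projection of $Y$ to $\mathbb C^R$ has codimension at most $R-\operatorname{rank}\mathbf B+c$. Hence there are integers $v_z\ge0$, with at most this sum, such that $\dim Y_z\ge m_z-v_z$.

Since $Y\cap E\subseteq\ker\mathbf C$, Lemma A.2(b) applied to $Y\cap E$ gives integers $u_z\ge0$, with sum at most $R-\operatorname{rank}\mathbf C$, such that $\dim(Y\cap\mathcal H_S)\le\sum_{z\in S}(\bar m_z+u_z)$. The $u_z$ and $v_z$ do not depend on $S$. Thus (D.1) implies

$$
\sum_{z\in S}(m_z-\bar m_z)\le G_{d+1}\,\partial Y+\sum_{z\in S}(u_z+v_z),\qquad\sum_z(u_z+v_z)\le\nu+c . \tag{D.2}
$$

(a) Choose $\varepsilon$ with $(1+\varepsilon)^{d+1}=2$. Then $G_{d+1}=1/\varepsilon$, and (A.4) gives

$$
G_{d+1}\,\partial Y+c\le\nu/\varepsilon\le(2d+1)\nu .
$$

Apply (D.2) to those points of $S$ where $m_z>\bar m_z$. This bounds the number of lost columns by $2(d+1)\nu$.

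Next put $\Omega=\bigoplus_{z\in S}Y_z$. Its subspace $Y\cap\mathcal H_S$ is orthogonal to $\mathcal C_0$. By (D.1), the space $W=\mathcal C_0\cap\Omega^\perp$ therefore has codimension at most $G_{d+1}\partial Y$ in $\mathcal C_0$. Define $\mathcal U_B$ and $\mathcal U_C$ as the annihilators of

$$
\{\boldsymbol\xi:\boldsymbol\xi^T[\mathbf B\ \bar{\mathbf B}]\in Y\}\qquad\text{and}\qquad\{\boldsymbol\zeta:\boldsymbol\zeta^T[\mathbf C\ \bar{\mathbf C}]\in W\}.
$$

Their dimensions add up to at most $(2d+1)\nu$. For $z\in S$, the relation $Y_z\perp W$ says that $\boldsymbol\xi^T(\mathbf B_z\mathbf C_z^T-\bar{\mathbf B}_z\bar{\mathbf C}_z^T)\boldsymbol\zeta=0$ for all such $\boldsymbol\xi$ and $\boldsymbol\zeta$. This is the assertion.

(b) If $\nu=0$, part (a) with $d=0$ shows that nothing is lost. Otherwise let $d=\nu^2+\nu-1$, and choose $\varepsilon$ with $(1+\varepsilon)^d=1+1/(\nu+1)$. By (A.4),

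$$
G_{d+1}\,\nu<(d+1)(\nu+\tfrac12),\qquad\nu+c\le\nu(1+1/\varepsilon)\le\nu d(\nu+2)\le\nu(\nu+1)^3 .
$$

So at most $\nu(\nu+1)^3$ points have $u_z+v_z>0$. Let $Z$ be the set of all other points at which columns are lost. By (D.2), every $d$-independent subset of $Z$ has fewer than $(d+1)(\nu+\frac12)$ elements. By Lemma B.1, all but $(\nu+1)^3$ points of $Z$ lie on a curve of degree at most $\nu$. In total there are at most $(\nu+1)^4$ exceptions. ∎

*Proof of Corollary 3.2.* Any set of at most $m$ generic columns is $d$-independent. If more than $2(d+1)\nu$ columns were lost in case (a), then $2(d+1)\nu+1$ of them would contradict Theorem 3.1(a). Part (b) is Lemma C.1 with $\mathbf C=\mathbf I_R$. ∎
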